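# A Sharp Threshold for Recurrence of Optimum in Training Binary Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fully quantized network is trained with coarse gradients, its weights keep oscillating. For a two-layer model, Long, Yin and Xin proved that they return to the optimal binary weights infinitely often, provided the teacher is nearly binary. We ask what happens to this recurrence under weight decay. Without decay, recurrence holds for almost every teacher in every dimension. With decay, we prove that it has a sharp threshold in the dimension. For decay $\lambda$, learning rate $\eta\to0$ and $N\sim1/(\eta\lambda)$, the critical dimension is
$$n_c=\frac1H\min_{u\ge1}\frac{N^{1/u}}{\rho(u)}=\exp\Big((1+o(1))\sqrt{2\log N\log\log N}\Big),$$
where $\rho$ is Dickman's function and $H\approx0.228$ is explicit. Below $(1-\delta)n_c$, the optimum of a random teacher is recurrent from every initialization. Above $(1+\delta)n_c$, a randomly initialized run visits it only finitely often. When the dimension is a power of $N$, we also determine the best loss that recurs. Weight decay locks each oscillating weight into a cycle, and the prime factors of the cycle lengths decide whether all weights can be correct at once.

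## 1 Introduction

Binary weights and activations make neural networks cheap to store and evaluate, but they make training a discrete optimization problem. The usual method keeps float weights $\mathbf y^t$, quantizes them to $\mathbf w^t$, and moves $\mathbf y^t$ along a coarse gradient $\tilde\nabla f(\mathbf w^t)$ supplied by a straight-through estimator [5, 23]. Implementations often apply weight decay to the float weights as well:
$$\mathbf y^{t+1}=(1-\eta\lambda)\,\mathbf y^t-\eta\,\tilde\nabla f(\mathbf w^t),\qquad \mathbf w^t=\operatorname{sign}(\mathbf y^t)/\sqrt n.\tag{QUANT-WD}$$

For $\lambda=0$ this is the algorithm QUANT of Long, Yin and Xin [16]. They showed that $\mathbf w^t$ generically diverges. They also showed that the optimum is *recurrent*, meaning visited infinitely often, if the teacher is close to its quantization. To show that some hypothesis is needed, they gave an orbit of period three on which three weights take turns being wrong.

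That orbit depends on an exact rational coincidence, and such coincidences have measure zero. This paper asks: *under weight decay, can the weights of a typical teacher take turns being wrong forever, and how many weights does it take?*

### 1.1 Related works

The recurrence theorem of [16] needs a closeness condition that a random teacher fails in high dimension. Jeong, Xin and Yin [13] prove recurrence with finitely many noisy samples when the teacher is exactly binary. Eamaz [8] studies what resting or flipping weights imply about the loss, and Nagel et al. [17] document oscillation in large networks. Weight decay on float weights was studied empirically in [15] and interpreted as a gradient filter in [20]. We know of no earlier result on its effect on recurrence.

For $\lambda=0$ the iteration is an instance of herding [22, 1]. Proposition 1 below is the known equidistribution argument for herding with independent coordinates [3].

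For $\lambda>0$ each coordinate follows a contracted rotation, which is also the leaky $\Sigma\Delta$ modulator [9]. The mode locking of a single such map is classical [7, 4, 14], and Lemma 2 is not new. Our question concerns many of these maps at once. It asks when random rational Beatty sequences cover the integers; see [10] for deterministic exact covers.

The scale of $n_c$ is familiar from Pomerance's problem of finding a square product among random integers [19, 6], whose sharp threshold was found by Balister, Bollobás and Morris [2]. We borrow two ideas from that subject: Schroeppel's restriction to smooth numbers, and the removal of numbers having a prime factor that no other number shares. Our constraints are inequalities, and one prime must serve an unbounded number of them. For this we prove a covering lemma for cyclic lattices, in the spirit of the random lattice coverings of [21, 18].

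### 1.2 Main contributions

1. We prove a sharp threshold for recurrence and locate it up to a factor $1+o(1)$ (Theorem 1). Below it, recurrence holds for all initializations simultaneously, with no closeness assumption on the teacher.
2. For $n=N^{1/u+o(1)}$, we find the limiting loss of the best recurrent iterate (Theorem 2). Compared with an average iterate, it retains a fraction $\rho(u)$ of the sign errors.

**Organization.** Section 2 reduces the algorithm to scalar maps. Section 3 states the theorems, and Section 4 gives the lemmas behind them. Complete proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Problem Setup

We use the model of [16]. The input $\mathbf Z$ has $n\ge2$ columns and independent standard Gaussian entries. The network outputs $\mathbf v^\top\sigma(\mathbf Z\mathbf w)$, where $\sigma(x)=\mathbf 1_{\{x>0\}}$ and $\mathbf v\ne0$ is fixed. For a unit teacher $\mathbf w^*$, the task is to minimize
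$$f(\mathbf w)=\tfrac12\,\mathbb E\big(\mathbf v^\top\sigma(\mathbf Z\mathbf w)-\mathbf v^\top\sigma(\mathbf Z\mathbf w^*)\big)^2\quad\text{over }\mathbf w\in\{\pm1/\sqrt n\}^n.$$

**Lemma 1** ([16, Lemmas 1–3]). *For unit $\mathbf w$, the loss and the coarse gradient of the ReLU estimator are*
$$f(\mathbf w)=\frac{\|\mathbf v\|^2}{2\pi}\arccos\langle\mathbf w,\mathbf w^*\rangle,\qquad\tilde\nabla f(\mathbf w)=c_v(\mathbf w-\mathbf w^*),\qquad c_v=\frac{\|\mathbf v\|^2}{2\sqrt{2\pi}}.$$
*The optimum is $\hat{\mathbf w}=\operatorname{sign}(\mathbf w^*)/\sqrt n$.*

Throughout, $\operatorname{sign}(0)=1$ and $\mathbf w^*$ is uniform on the unit sphere. A *Gaussian initialization* is $\mathbf y^0\sim\mathcal N(0,s_0^2I)$, independent of $\mathbf w^*$, with any $s_0\ge n^{-1/2}$. For $0<\eta\lambda<1$ we define $N$ by
$$\beta:=1-\eta\lambda=e^{-1/N}.$$
Limits are taken as $\eta\to0$ with $\lambda$ and $\mathbf v$ fixed. We write $\{x\}$ for the fractional part of a real number and $\|x\|$ for its distance to $\mathbb Z$.

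### 2.2 Coordinate Dynamics

Put
$$g_j=\sqrt n\,w_j^*,\qquad p_j=\frac{1-|g_j|}2,\qquad x_j^t=-\frac{\operatorname{sign}(g_j)\sqrt n}{2\eta c_v}\,y_j^t,\qquad \xi_j^t=\mathbf 1_{\{w_j^t\ne\hat w_j\}}.$$
By Lemma 1, each coordinate obeys
$$x^{t+1}=\beta x^t+p-\xi^t,\qquad \xi^t=1\text{ if }x^t>0,\quad\xi^t=0\text{ if }x^t<0.\tag{1}$$
The rule at $x^t=0$ will not matter. If $p_j<0$, then $x_j^t$ becomes negative and stays negative, so that weight is eventually correct. We call $j$ *active* if $p_j>0$, and ignore the null event $p_j=0$.

In this notation, the closeness condition of [16] is $\sum_j(p_j)_+<1$. For a random teacher this sum is about $0.184\,n$. Without decay, however, the condition is needed only on a null set.

**Proposition 1.** *Let $\lambda=0$. For almost every teacher and every initialization, $\hat{\mathbf w}$ is visited with frequency $\prod_{j\text{ active}}(1-p_j)>0$.*

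### 2.3 Mode Locking

**Lemma 2.** *Let $0<\beta<1$. To each reduced fraction $r=a/q\in(0,1)$ corresponds an open interval $I_r\subset(0,1)$, lying within distance $1/N$ of $r$, of length*
$$\omega_q=\frac{(1-\beta)^2\beta^{q-2}}{1-\beta^q}.$$
*These intervals are disjoint and have total length $1$. If $p\in I_r$, every orbit of (1) has a unique phase $\theta\in q^{-1}\mathbb Z/\mathbb Z$ such that, for all large $t$,*
$$\xi^t=\chi_r(\theta+tr),\qquad\text{where }\chi_r(x)=\mathbf 1_{\{\{x\}\ge1-r\}}.$$
*Every phase occurs.*

Almost surely, then, each active coordinate has a fraction $r_j=a_j/q_j$ determined by the teacher, and a phase $\theta_j$ that also depends on the initialization. The optimum is recurrent exactly when
$$\text{some }t\in\mathbb Z\text{ satisfies }\chi_{r_j}(\theta_j+tr_j)=0\text{ for all active }j.\tag{2}$$

**Example 1.** The interval $I_{1/3}$ has endpoints $\beta^2/(1+\beta+\beta^2)$ and $\beta/(1+\beta+\beta^2)$. Take $n=4$ and $p_1,p_2,p_3\in I_{1/3}$, and start these coordinates near their cycles with three different phases. The optimum is never visited. So weight decay turns the period-three example of [16] into an open set of teachers and initializations.

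## 3 Main Results

Dickman's function $\rho$ is the continuous solution of $u\rho'(u)=-\rho(u-1)$ for $u>1$, with $\rho=1$ on $[0,1]$. Let $g$ be standard normal, and define
$$H=\mathbb E\Big[\log\frac2{1+|g|};\ |g|<1\Big]\approx0.228,\qquad n_c=\frac1H\min_{u\ge1}\frac{N^{1/u}}{\rho(u)}.$$

**Theorem 1.** *Fix $\lambda>0$ and $\delta\in(0,1)$. Let $\eta\to0$, with $n=n(\eta)\ge2$.*

*(i) If $n\le(1-\delta)n_c$, then with probability tending to one the teacher has the following property: for every initialization, $\mathbf w^t=\hat{\mathbf w}$ for infinitely many $t$.*

*(ii) If $n\ge(1+\delta)n_c$ and the initialization is Gaussian, then with probability tending to one, $\mathbf w^t=\hat{\mathbf w}$ for only finitely many $t$.*

**Remark 1.** Part (ii) cannot hold for every initialization. All phases occur, so one can always arrange that $t=0$ satisfies (2).

The second theorem measures how close the iterates come to the optimum far above the threshold.

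**Theorem 2.** *Fix $\lambda>0$. Let $\eta\to0$ and $\log N/\log n\to u\in(0,\infty)$, with Gaussian initialization. Then, in probability,*
$$\liminf_{t\to\infty}\frac{\#\{j:w_j^t\ne\hat w_j\}}n\ \longrightarrow\ \rho(u)\,\mathbb E\frac{(1-|g|)_+}2,$$
$$\liminf_{t\to\infty}f(\mathbf w^t)\ \longrightarrow\ \frac{\|\mathbf v\|^2}{2\pi}\arccos\Big(\sqrt{2/\pi}-\rho(u)\,\mathbb E\big[|g|(1-|g|)_+\big]\Big).$$

The two expectations are about $0.184$ and $0.115$. The optimal loss corresponds to replacing $\rho(u)$ by $0$. For $u\le1$ we have $\rho(u)=1$, and the best recurrent iterate is asymptotically no better than an average one.

## 4 Proof Sketch

The letter $\ell$ always denotes a prime, and $P^+(q)$ is the largest prime factor of $q$. We call $q$ *$B$-smooth* if $P^+(q)\le B$. Set
$$u_B=\frac{\log N}{\log B},\qquad\Lambda=\sqrt{\tfrac12\log N\log\log N},\qquad z=e^{\Lambda/10},\qquad Y=e^{10\Lambda}.$$

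### 4.1 The Periods

By Lemma 2, $\nu(q)=\varphi(q)\omega_q$, $q\ge2$, is the law of the period when $p$ is uniform on $(0,1)$. Here $\varphi$ is Euler's function.

Fix $\kappa\le1/40$ with $1/(2\kappa)$ an integer, and write $\bar p=\kappa\lceil p/\kappa\rceil$. The first step separates the size of a fraction from its arithmetic.

**Lemma 3.** *Let $p=(1-|g|)/2$ with $g$ standard normal, conditioned on $p>0$, and let $a/q$ be its fraction. For each $q$ choose a squarefree divisor $s(q)\le N^{1/4}$. The law of $(q,\bar p,a\bmod s(q))$ is within total variation distance $O_\kappa(N^{-1/2})$ of the following law. The period has law $\nu$; the value $\bar p$ keeps its law and is independent of the period; given both, the residue is a uniform unit modulo $s(q)$.*

The periods factor much like random integers of size $N$.

**Lemma 4.** *(a) We have $\nu\{d\mid q\}=O(1/d)$ and $\nu\{q>N^2\}=O(1/N)$.*

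*(b) Fix $C_0$. Uniformly for $B\ge z$ and for integers $d\le Y^{C_0}$ with no prime factor $\le z$,*
$$\nu\{q=dm\text{ for some $B$-smooth }m\}=\frac{1+o(1)}d\,\rho\Big(\frac{\log(N/d)}{\log B}\Big)\le\frac{\rho(u_B)}d(\log N)^{O(1)}.$$

*(c) We have $n_c=e^{(2+o(1))\Lambda}$, and $Hn_c=B_*/\rho(u_{B_*})$ for some $B_*=e^{(1+o(1))\Lambda}$. Uniformly for $z<\ell\le Y$,*
$$Hn_c\,\nu\{P^+(q)=\ell\}\le(1+o(1))\log\ell.\tag{3}$$

### 4.2 Above the Threshold

Call $r=a/q$ *tame* if $q\le N^2$ and $\|hr\|\ge N^{-1/2}$ for all integers $1\le h\le\log N$.

**Lemma 5.** *The set of $p\in(0,1)$ whose fraction is not tame has measure $O(N^{-1/3})$. Under Gaussian initialization, if $r_j$ is tame, then uniformly in $t$,*
$$\mathbb E\big[\chi_{r_j}(\theta_j+tr_j)\mid\mathbf w^*\big]=r_j+O(1/\log N).$$

Keep only the coordinates whose period is $B_*$-smooth. Their joint period is at most $e^{(1+o(1))B_*}$. At a given time, they are all correct with probability about $\exp(-nH\rho(u_{B_*}))$. For $n\ge(1+\delta)n_c$, a union bound over one joint period rules out (2).

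### 4.3 Below the Threshold

Here we construct $t$ one prime at a time.

**Definition 1.** A family of lengths $r_j$ and residues $b_j\in\mathbb F_\ell$ is *free modulo $\ell$* if, for all closed arcs $J_j\subset\mathbb R/\mathbb Z$ of lengths $r_j$, some integer $s$ satisfies $sb_j/\ell\notin J_j$ for every $j$.

Subfamilies of a free family are free. The positions of the arcs are arbitrary, which is what lets us handle every initialization.

**Lemma 6.** *Fix $\varepsilon\in(0,1)$ and $0<\kappa\le1/40$, and let $\ell$ be sufficiently large. Suppose $r_1,\dots,r_k\in[0,2/3]$ and $\prod_j(1-r_j-2\kappa)\ge\ell^{-1+\varepsilon}$. If $b_1,\dots,b_k$ are independent and uniform in $\mathbb F_\ell^\times$, then the family is free with probability at least $1-\ell^{-\varepsilon/4}$.*

Thus a prime $\ell$ can usually serve coordinates whose total cost $\sum-\log(1-r_j)$ is nearly $\log\ell$. Suppose each coordinate is assigned to the largest prime factor of its period. By (3), the expected cost at each prime in $(z,Y]$ is within this budget when $n\le(1-\delta)n_c$. This is why the two bounds meet.

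Many individual primes still fail. We pass their coordinates to smaller prime factors, and show that no prime receives more than a bounded number of extra coordinates.

Call $(g_1,\dots,g_n)$ *obstructed* if (2) fails for some choice of real phases.

**Proposition 2.** *If $g_1,\dots,g_n$ are independent standard normals and $n\le(1-\delta)n_c$, they are obstructed with probability $O(e^{-5\Lambda})$.*

This bound is strong enough to transfer to the sphere, which gives Theorem 1(i).

## 5 Concluding Remarks

Weight decay makes the failure of recurrence typical above an explicit dimension, which is smaller than any power of $1/(\eta\lambda)$. The results concern binary weights, a constant learning rate and the population coarse gradient. Like those of [16], they are statements about infinite time. Visits can be very rare: even without decay, their frequency for a random teacher is $e^{-(H+o(1))n}$. We leave open the ternary case, where the quantizer couples the coordinates.

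## Appendix

### Proof of Proposition 1

For $\beta=1$, an active coordinate enters $[p_j-1,p_j]$ and then rotates by $p_j$ modulo $1$. It is correct on an arc of length $1-p_j$. At most $n-1$ coordinates are active, and any $n-1$ of the $g_j$ have a joint density. So $1$ and the active $p_j$ are almost surely linearly independent over $\mathbb Q$. Weyl's equidistribution theorem gives the frequency. ∎

### Proof of Lemma 2

Define
$$X(\theta)=\sum_{k\ge1}\beta^{k-1}\big(p-\chi_r(\theta-kr)\big),$$
so that $X(\theta+r)=\beta X(\theta)+p-\chi_r(\theta)$. Since $\chi_r(\theta)=\lfloor\theta+r\rfloor-\lfloor\theta\rfloor$, summation by parts gives
$$X(\theta)=\frac p{1-\beta}+(1-\beta)\sum_{k\ge1}\beta^{k-1}\lfloor\theta-kr\rfloor\qquad(0\le\theta<1).$$
Put $X_i=X(i/q)$. For $1\le i<q$,
$$X_i-X_{i-1}=(1-\beta)\sum_{k\ge1,\ ka\equiv i\ (\mathrm{mod}\ q)}\beta^{k-1}>0.$$
Let $c=q-a$ and $I_r=\{p:X_{c-1}<0<X_c\}$. This interval has length $(1-\beta)(X_c-X_{c-1})=\omega_q$.

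For $p\in I_r$, the points $X_i$ form a cycle of (1), with $X_i\mapsto X_{i+a}$ and indices modulo $q$. So every phase occurs. The steps from $X_c$ and $X_{c-1}$ give $p-1<X_0<0<X_{q-1}<p$, so $0<p<1$. Averaging (1) over the cycle gives $|p-r|\le1-\beta\le1/N$.

Suppose $0\le x^t\le X_c$ and $\xi^t=1$. By induction, all later points lie at or below the corresponding points of the orbit of $X_c$, at distance less than $X_c$. They have the same signs, because $X_c$ is the least positive point of the cycle. The case $X_{c-1}\le x^t\le0$, $\xi^t=0$ is symmetric. It therefore suffices to show that every orbit reaches $[X_{c-1},X_c]$.

Since $0<p<1$, there is a time with $\xi^t=1$ and $\xi^{t+1}=0$. If $x^t\le X_c$ we are done. Otherwise $x^{t+1}\in(X_0,0]$, so $x^{t+1}\in[X_{i-1},X_i]$ for some $1\le i<q$. For $i\ne c$ this interval maps into $[X_{i+a-1},X_{i+a}]$, where $i+a\not\equiv0$. As $\gcd(a,q)=1$, the index eventually equals $c$.

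The phase is unique because no nonzero shift preserves a proper nonempty interval of $\mathbb Z/q\mathbb Z$. The $I_r$ are disjoint because $r$ is the error frequency of every orbit. Finally, the identity $\sum_{q\ge1}\varphi(q)\beta^q/(1-\beta^q)=\beta/(1-\beta)^2$ gives $\sum_{q\ge2}\varphi(q)\omega_q=1$. ∎

### Proof of Lemma 3

Let $W(s)=s/(e^s-1)$. This function is decreasing and has integral $\pi^2/6$ on $(0,\infty)$. Uniformly in $q$,
$$\omega_q=\frac{(e^{1/N}-1)^2}{e^{q/N}-1}=\big(1+O(1/N)\big)\frac{W(q/N)}{qN}.\tag{4}$$

Fix a value of $\bar p$ and a unit $b$ modulo $s=s(q)$. Let $\psi$ be the density of $p$ times the indicator of that value of $\bar p$. It has bounded variation.

Let $\tau$ be the divisor function. By inclusion–exclusion, an interval of length $xq$ contains $x\varphi(q)/\varphi(s)+O(\tau(q))$ integers $a\equiv b\pmod s$ coprime to $q$. Summing over such $a\in(0,q)$,
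$$\sum_a\int_{I_{a/q}}\psi=\omega_q\Big(\sum_a\psi(a/q)+O(1+q/N)\Big)=\omega_q\Big(\frac{\varphi(q)}{\varphi(s)}\int\psi+O\big(\tau(q)+q/N\big)\Big).$$
The first equality holds because the intervals $[a/q-1/N,a/q+1/N]$ overlap $O(1+q/N)$ times. The second is partial summation.

By (4), $\sum_q\omega_q(\tau(q)+q/N)=O(N^{-1}\log^2N)$. For each $q$ there are $O_\kappa(N^{1/4})$ pairs $(\bar p,b)$, and the claim follows. ∎

### Proof of Lemma 4

Let $\Psi(x,B)$ count the $B$-smooth integers up to $x$. We use Hildebrand's theorem [11]: uniformly for $\exp((\log\log x)^2)\le B\le x$, with $u=\log x/\log B$,
$$\Psi(x,B)=x\rho(u)\Big(1+O\Big(\frac{\log(u+1)}{\log B}\Big)\Big).$$
We also use the standard estimates (see [12] or [2, Section 3])
$$\rho(u)=u^{-(1+o(1))u},\qquad-\frac{\rho'(u)}{\rho(u)}=\frac{\rho(u-1)}{u\rho(u)}\sim\log u\qquad(u\to\infty).\tag{5}$$
In particular,
$$1\le\rho(u-h)/\rho(u)\le e^{Ch\log(u+2)}\qquad(0\le h\le u).\tag{6}$$

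**(a)** This follows from (4), the bound $\sum_{m\ge1}W(dm/N)\le(N/d)\int W$, and the exponential decay of $W$.

**(b)** Put $X=N/d$ and $U=\log X/\log B$. The integer $d$ has $O(1)$ prime factors, all above $z$, so $\varphi(dm)/(dm)\sim\varphi(m)/m$ uniformly in $m$. By (4), the probability is asymptotic to $1/N$ times
$$\sum_{P^+(m)\le B}\frac{\varphi(m)}mW(m/X)=\sum_{P^+(k)\le B}\frac{\mu(k)}k\int_0^\infty\Psi(sX/k,B)\,|W'(s)|\,ds.\tag{7}$$
The term $q=1$ is negligible because $\rho(U)=N^{-o(1)}$. Replacing $\Psi(x,B)$ by $\Psi^*(x)=\Psi(\min(x,N^2),B)$ changes (7) by $O(e^{-N/2})$.

We have $\log(U+2)/\log B\to0$ uniformly. Use Hildebrand's theorem, the bound (6), and $\Psi(x,B)=\lfloor x\rfloor$ for $x<B$. They show that $\Psi^*(sX)/(X\rho(U))$ tends to $s$ for each fixed $s>0$, and is at most $2(s+\sqrt s)$ for all $s>0$. By dominated convergence, (7) is asymptotic to
$$X\rho(U)\sum_{k\ge1}\frac{\mu(k)}{k^2}\int_0^\infty W=X\rho(U).$$
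The upper bound in (b) follows from (6), since $\log d/\log B=O(1)$.

**(c)** Write $B=e^{s\Lambda}$. Uniformly for $s\in[1/10,10]$, we have $u_B\log u_B\sim\Lambda/s$. So (5) gives
$$\rho(u_B)=e^{-(1/s+o(1))\Lambda},\qquad B/\rho(u_B)=e^{(s+1/s+o(1))\Lambda}.\tag{8}$$
Outside this range, monotonicity gives $B/\rho(u_B)\ge e^{9\Lambda}$. This proves the claims about $n_c$ and $B_*$.

For $\ell=e^{s\Lambda}\in(z,Y]$, apply (b) with $d=B=\ell$, and then (5):
$$Hn_c\,\nu\{P^+(q)=\ell\}\sim s^{-2}\,\frac{Hn_c\,\rho(u_\ell)}\ell\,\log\ell.$$
The middle factor is at most $1$ by the definition of $n_c$. By (8), it tends to $0$ uniformly when $s$ stays away from $1$. This gives (3). ∎

### Proof of Lemma 5

If $\|hr\|<N^{-1/2}$ with $h\le\log N$, then $\|hp\|<2N^{-1/2}$. For each $h$, such $p$ have measure $4N^{-1/2}$. With Lemma 4(a), this proves the first claim.

Given the teacher, $x^0$ is a centered Gaussian with standard deviation at least a constant times $N$. Let $\psi_0,\psi_1,\psi_2$ be the densities of $x^0$, $\beta x^0+p$ and $\beta x^0+p-1$. They are within $O(1/N)$ of each other in $L^1$, and each gives mass $O(1/N)$ to $(p-1,p)$. The density of $x^1$ is $\psi_1\mathbf 1_{\{x<p\}}+\psi_2\mathbf 1_{\{x>p-1\}}$, so it too is within $O(1/N)$ of $\psi_0$.

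If the orbit started at $x^0$ has phase $\theta$, the orbit started at $x^1$ has phase $\theta+r$. Therefore
$$|e^{2\pi ihr}-1|\cdot|\mathbb Ee^{2\pi ih\theta}|=O(1/N).$$
For tame $r$, this gives $|\mathbb Ee^{2\pi ih\theta}|=O(N^{-1/2})$ for $1\le h\le\log N$. By the Erdős–Turán inequality, every arc $J$ satisfies
$$\big|\mathbb P(\theta\in J)-|J|\big|\le C\Big(\frac1{\log N}+\sum_{1\le h\le\log N}\frac{|\mathbb Ee^{2\pi ih\theta}|}h\Big)=O(1/\log N).\qquad∎$$

### Proof of Lemma 6

Constants in this proof depend only on $\varepsilon$ and $\kappa$. The hypothesis gives $k\le(\log\ell)/(2\kappa)$. Take $b$ uniform in $\mathbb F_\ell^k$. Conditioning on all $b_j\ne0$ at most doubles probabilities. Put $D=\lceil\log^2\ell\rceil$ and $M=\ell^{1-\varepsilon}$.

**Step 1: test functions.** Let $G_j$ be the convolution of three probability densities on $\mathbb R/\mathbb Z$:

- the uniform density on $\{\|x\|\ge r_j/2+\kappa\}$;
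- the uniform density on $\{\|x\|\le\kappa/4\}$;
- the density proportional to $\cos^{2D}(\pi x)$.

Then $G_j$ is an even trigonometric polynomial of degree at most $D$, and $0\le G_j\le(1-r_j-2\kappa)^{-1}\le4$. Cauchy–Schwarz applied to the first two factors gives $\sum_h|\hat G_j(h)|=O(1)$. The third density has mass at most $(2D+1)\cos^{2D}(\pi\kappa/4)$ outside $\{\|x\|\le\kappa/4\}$. Hence $G_j(x)\le\ell^{-2}$ when $\|x\|\le(r_j+\kappa)/2$.

Let $G(x)=\prod_jG_j(x_j)$. Then $0\le G\le M$ and $\int G=1$. For some constant $C$, we have $\sum|\hat G|\le\ell^C$ and $\kappa^k\ge\ell^{-C}$. Define
$$F(x)=\frac1\ell\sum_{s=0}^{\ell-1}G(x+sb/\ell)=1+\sum_{h\in\mathcal H}\hat G(h)e^{2\pi ih\cdot x},$$
where $\mathcal H$ is the set of nonzero integer vectors $h\in[-D,D]^k$ with $h\cdot b\equiv0\pmod\ell$.

Suppose the family is not free, and let the witnessing arcs have centers $-x_j$. Then $F\le M\ell^{-2}\le1/2$ on the cube of side $\kappa$ around $x$. For every even $m$, it follows that
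$$2^{-m}\ell^{-C}\le\int(F-1)^m=\sum_{\substack{h_1,\dots,h_m\in\mathcal H\\h_1+\dots+h_m=0}}\ \prod_{i=1}^m\hat G(h_i).\tag{9}$$
Choose an integer $d$ with $\varepsilon d\ge2C+4$, and then an even $m$ with $\varepsilon(m-d)/3\ge Cd+C+2$. Split the sum in (9) as $S_{\rm low}+S_{\rm high}$, according to whether $h_1,\dots,h_m$ have rank at most $d$ or greater than $d$ over $\mathbb Q$.

**Step 2: low rank.** Since $\sum|\hat G|^2\le M$, at most $M\ell^{2\varepsilon/3}$ vectors have $|\hat G(h)|>\ell^{-\varepsilon/3}$. Each nonzero one lies in $\mathcal H$ with probability $1/\ell$. So with probability at least $1-\ell^{-\varepsilon/3}$, none of them does.

On this event, bound $S_{\rm low}$ by first choosing $d$ members that span the tuple. Their span contains at most $(2D+1)^d$ integer points of $[-D,D]^k$. Thus
$$|S_{\rm low}|\le\binom md\ell^{Cd}\big((2D+1)^d\ell^{-\varepsilon/3}\big)^{m-d}\le\ell^{-C-1}.$$

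**Step 3: high rank.** Expand $\mathbb ES_{\rm high}^2$ as a sum over $k\times2m$ integer matrices with entries in $[-D,D]$ and columns $h_1,\dots,h_{2m}$. A matrix has weight $\prod_i\hat G(h_i)$. Its minors are smaller than $\ell$ in absolute value, so all its columns are orthogonal to $b$ modulo $\ell$ with probability $\ell^{-\text{rank}}$.

The remaining conditions on the columns are that they are nonzero, and that each half has sum zero and rank greater than $d$. These depend only on the row space $V\subset\mathbb Q^{2m}$, and they force $\dim V>d$.

Let $\mathcal V$ be the family of subspaces spanned by integer vectors in $[-D,D]^{2m}$. Then $|\mathcal V|\le(2D+1)^{4m^2}=\ell^{o(1)}$. For $V\in\mathcal V$, the total weight of the matrices with all rows in $V$ is
$$\Phi(V)=\prod_{j=1}^k\ \sum_{v\in V\cap\mathbb Z^{2m}}\ \prod_{i=1}^{2m}\hat G_j(v_i)=\prod_{j=1}^k\int_{V^\perp}\prod_{i=1}^{2m}G_j(x_i)\,dx.$$
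Here $V^\perp\subset(\mathbb R/\mathbb Z)^{2m}$ is the annihilator of $V\cap\mathbb Z^{2m}$, with Haar probability measure.

Choose $2m-\dim V$ coordinates that support no nonzero vector of $V$. On $V^\perp$ these coordinates are independent and uniform. Bounding the other factors by $\sup G_j$ gives $0\le\Phi(V)\le M^{\dim V}$.

Let $\Phi_0(V)$ be the total weight of the matrices with row space exactly $V$. Then $\Phi(V)$ is the sum of $\Phi_0(V')$ over $V'\in\mathcal V$ contained in $V$. Induction on the dimension gives $|\Phi_0(V)|\le(|\mathcal V|M)^{\dim V}$. Hence
$$\mathbb ES_{\rm high}^2\le\sum_{V\in\mathcal V,\ \dim V>d}\big(|\mathcal V|M/\ell\big)^{\dim V}\le\ell^{-\varepsilon d+o(1)}.$$
By Markov's inequality, $|S_{\rm high}|\le\ell^{-C-1}$ with probability at least $1-1/\ell$.

Together the two bounds contradict (9). So the family fails to be free with probability at most $2(\ell^{-\varepsilon/3}+\ell^{-1})\le\ell^{-\varepsilon/4}$. ∎

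### Proof of Proposition 2

Put $\varepsilon=\delta/5$ and $K=\lceil1000/\varepsilon^2\rceil$. Give each active coordinate the cost $c_j=-\log(1-\bar p_j-3\kappa)\le1$. Choose $\kappa$ so small that $\mathbb E[c_j;\,p_j>0]\le(1+\varepsilon)H$.

Call $q$ *regular* if it is $Y$-smooth, has at least $2K$ distinct prime factors above $z$, and is divisible by no prime power exceeding $Y^3$. For regular $q$, let $\operatorname{Top}(q)$ be the set of its $2K$ largest prime factors. For other $q$, let $\operatorname{Top}(q)$ be empty. If $\ell^\alpha$ exactly divides $q_j$, with $\alpha\ge1$, put
$$b_{j\ell}=a_j\,(q_j/\ell^\alpha)^{-1}\bmod\ell.$$

Apply Lemma 3 with $s(q)=\prod_{\ell\in\operatorname{Top}(q)}\ell\le Y^{2K}$. At a cost of $O(nN^{-1/2})$ in probability, we may use the limiting law of that lemma for every active coordinate. Given all the $q_j$ and $\bar p_j$, the residues $b_{j\ell}$ with $\ell\in\operatorname{Top}(q_j)$ are then independent uniform units. The events in Steps 1 and 2 depend only on these data.

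**Step 1: structure of the periods.** For $z<\ell\le Y$, let
$$T_\ell=\{j:\ell\in\operatorname{Top}(q_j)\},\qquad A_\ell=\{j\in T_\ell:P^+(q_j)=\ell\}.$$
We claim that, for some $\Delta=(\log N)^{O(1)}$, the following hold outside an event of probability $O(e^{-5\Lambda})$:

- **(E1)** No prime above $Y$ divides two of the periods.
- **(E2)** Every $Y$-smooth period is regular.
- **(E3)** $|T_\ell|\le\Delta$ and $|T_\ell\cap T_{\ell'}|\le300$ for all $\ell\ne\ell'$.

By Lemma 4(a), (E1) fails with probability $O(n^2/Y)\le e^{-(6+o(1))\Lambda}$.

For (E2), a $Y$-smooth number divisible by a prime power above $Y^3$ is divisible by $d^2$ for some $d>Y$. This has $\nu$-probability $O(1/Y)$. Any other $Y$-smooth number that is not regular equals $dm$, where $m$ is $z$-smooth and $d\le Y^{6K}$ has all its prime factors above $z$. By Lemma 4(b) and (8), this has probability at most $\rho(u_z)(\log N)^{O(1)}=Y^{-1+o(1)}$. A union bound over $j$ gives (E2).

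For (E3), suppose $\ell\in\operatorname{Top}(q)$. Then $q=dm$ with $m$ being $\ell$-smooth, where $d\le Y^{6K}$ is $\ell$ times the part of $q$ made of primes above $\ell$. Also $n\rho(u_\ell)\le\ell/H$, by the definition of $n_c$. Summing Lemma 4(b) over multiples $d$ of $\ell$, or of $\ell\ell'$ when $\ell<\ell'$, gives
$$\mathbb E|T_\ell|\le(\log N)^{C},\qquad\mathbb E|T_\ell\cap T_{\ell'}|\le(\log N)^C/z.$$
A binomial variable with mean $\mu$ is at least $i$ with probability at most $\mu^i/i!$. Take $\Delta=\lceil(\log N)^{C+1}\rceil$. Then (E3) fails with probability at most $Y/N+Y^2z^{-300+o(1)}=Y^{-1+o(1)}$.

**Step 2: bad primes do not cluster.** Call $\ell\in(z,Y]$ *heavy* if $\sum_{j\in A_\ell}c_j>(1-2\varepsilon)\log\ell$. Call it *unlucky* if it is not heavy and, for some $E\subset T_\ell$ with $|E|\le600K$, the family
$$(\bar p_j+\kappa,\ b_{j\ell})_{j\in A_\ell\cup E}$$
is not free modulo $\ell$. A prime is *bad* if it is heavy or unlucky. Every other prime above $z$ is *good*. Put
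$$\operatorname{Nb}(\ell)=\bigcup_{j\in T_\ell}\operatorname{Top}(q_j)\setminus\{\ell\}.$$
We claim that, outside a further event of probability $Y^{-1+o(1)}$:

- **(E4)** Each $\operatorname{Nb}(\ell)$ contains at most $2K-2$ bad primes.

First condition on all the $q_j$ and $\bar p_j$, with (E3) holding. Different primes are unlucky independently. If $\ell$ is not heavy, each set $A_\ell\cup E$ above has cost at most $(1-\varepsilon)\log\ell$. By Lemma 6, $\ell$ is unlucky with probability at most $(\Delta+1)^{600K}z^{-\varepsilon/4}\le z^{-\varepsilon/5}$. So any $K$ given primes are all unlucky with probability at most $z^{-200}=Y^{-2}$.

For heavy primes, fix $\ell$. Condition instead on the set $T_\ell$ and the data of its members. These determine $\operatorname{Nb}(\ell)$ and whether the parts of (E3) involving $\ell$ hold; assume they do. The other coordinates remain independent, each conditioned on an event of probability $1-O(1/z)$.

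Fix distinct $\ell_1,\dots,\ell_K\in\operatorname{Nb}(\ell)$, and put $R=\sum_i\log\ell_i$. Let $S$ be the total cost of $\bigcup_iA_{\ell_i}\setminus T_\ell$. The sets $A_{\ell_i}$ are disjoint, so $S$ is a sum of independent variables in $[0,1]$. By (3),
$$\mathbb ES\le(1+o(1))(1-5\varepsilon)(1+\varepsilon)R\le(1-4\varepsilon)R.$$
Using $e^x\le1+x+x^2$ on $[0,1]$, we get $\mathbb Ee^{\varepsilon S/2}\le e^{\varepsilon(1-3\varepsilon)R/2}$. If every $\ell_i$ is heavy, then $S\ge(1-2\varepsilon)R-300K$. By Markov's inequality, this has probability $O(e^{-\varepsilon^2R/2})\le Y^{-2}$.

There are at most $Y$ choices of $\ell$. Each $\operatorname{Nb}(\ell)$ has at most $(2K\Delta)^K=Y^{o(1)}$ subsets of size $K$. A union bound proves (E4).

**Step 3: assigning coordinates to primes.** Assume (E1)–(E4). Assign each active $j$ to the largest good prime dividing $q_j$.

If $P^+(q_j)>Y$, this prime is $P^+(q_j)$, and by (E1) it receives only $j$. That one-member family is free, because an arc of length at most $2/3$ misses some multiple of $1/\ell$.

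Otherwise $q_j$ is regular. Then $2K-1$ members of $\operatorname{Top}(q_j)$ lie in $\operatorname{Nb}(P^+(q_j))$, and by (E4) one of them is good. So $j$ is assigned to a member of $\operatorname{Top}(q_j)$.

Consider a good $\ell\le Y$. Any coordinate assigned to $\ell$ and not in $A_\ell$ lies in $T_\ell\cap T_{\ell'}$ for a bad prime $\ell'\in\operatorname{Nb}(\ell)$, namely $\ell'=P^+(q_j)$. By (E3) and (E4), there are at most $600K$ such coordinates. Since $\ell$ is good, the family assigned to it is free.

**Step 4: constructing the time.** Let the phases be arbitrary. Since $r_j\le\bar p_j+\kappa$, the condition $\chi_{r_j}(\theta_j+tr_j)=0$ holds whenever $tr_j$ avoids a certain closed arc of length $\bar p_j+\kappa$.

Let $L$ be the least common multiple of the periods. Start with $t=0$, and treat the good primes dividing $L$ in increasing order. If $\ell^\gamma$ exactly divides $L$, choose $M_\ell\equiv1\pmod{\ell^\gamma}$ with $M_\ell\equiv0\pmod{L/\ell^\gamma}$.

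For $\alpha=1,\dots,\gamma$ in turn, add a number $s\ell^{\alpha-1}M_\ell$ to $t$. Modulo $1$, this leaves $tr_j$ unchanged if $\ell^\alpha\nmid q_j$. It adds $sb_{j\ell}/\ell$ if $\ell^\alpha$ exactly divides $q_j$. By freeness, we can choose $s$ to satisfy every coordinate assigned to $\ell$ with exponent exactly $\alpha$.

Coordinates satisfied earlier are not disturbed. Either their exponent of $\ell$ is smaller than $\alpha$, or they were assigned to a smaller good prime, in which case $\ell\nmid q_j$. The final $t$ satisfies (2). ∎

### Proof of Theorem 1

**(i)** Now $\sum_jg_j^2=n$, so some $|g_j|\ge1$. By symmetry,
$$\mathbb P(\text{obstructed})\le n\,\mathbb P(\text{obstructed},\ |g_n|\ge1).$$
On the latter event, coordinate $n$ is inactive. So $x=(g_1,\dots,g_{n-1})$ is obstructed, and $|x|^2\le n-1$. The density of $x$ is
$$\Gamma(n/2)\,\pi^{-n/2}\,n^{1-n/2}\,(n-|x|^2)^{-1/2}.$$
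By Stirling's formula, on $|x|^2\le n-1$ this is at most $C\sqrt n$ times the standard Gaussian density. Proposition 2 and Lemma 4(c) now give
$$\mathbb P(\text{obstructed})=O(n^{3/2}e^{-5\Lambda})=o(1).$$
For an unobstructed teacher, (2) holds for every initialization.

**(ii)** We first record a counting fact. On $[-1,1]$ and $[-1,1]^2$, the densities of $g_j$ and of $(g_i,g_j)$ are $1+O(1/n)$ times the Gaussian ones. Let $n'\le n$, and let $\mathcal R$ be a set of integers with $n'\nu(\mathcal R)\to\infty$ and $N^{1/2}\nu(\mathcal R)\to\infty$. By Lemma 3 and Chebyshev's inequality, for each $b\in\{\kappa,2\kappa,\dots,1/2\}$,
$$\#\{j\le n':\bar p_j=b,\ q_j\in\mathcal R\}=(1+o_{\mathbb P}(1))\,n'\,\nu(\mathcal R)\,\mathbb P(\bar p=b),\tag{10}$$
where $p=(1-|g|)/2$.

Take $n'=\lceil(1+\delta)n_c\rceil$ and $B=B_*$. Let $S$ be the set of active $j\le n'$ whose period is $B$-smooth, and let $L$ be the least common multiple of these periods. Since $n'=N^{o(1)}$, Lemma 5 shows that all their fractions are tame with probability $1-o(1)$.

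By Lemmas 3 and 4(b), the expected number of $j\in S$ with $\ell^2\mid q_j$ for some $\ell>B^{2/3}$ is at most $B^{1/3+o(1)}$. Each such $j$ contributes at most $2\log N$ to $\log L$, and so does each prime up to $B^{2/3}$. By the prime number theorem, with probability $1-o(1)$,
$$\log L\le\sum_{\ell\le B}\log\ell+O(B^{2/3}\log N)=(1+o(1))B.$$

Choose $\kappa$ so small that $H^-=\mathbb E[-\log(1-\bar p+2\kappa);\,p>0]$ satisfies $(1+\delta)H^->H$. Given the teacher, the phases are independent. Apply Lemma 5 and a union bound over $t\bmod L$. By (10) and Lemma 4, outside a set of teachers of probability $o(1)$, the conditional probability of (2) is at most
$$L\prod_{j\in S}(1-\bar p_j+2\kappa)\le\exp\Big(\Big(1-(1+\delta)\frac{H^-}H+o(1)\Big)B\Big)=o(1).\qquad∎$$

### Proof of Theorem 2

Let $\gamma(p)$ be either $1$ or $2(1-2p)$, and define
$$\mathcal E(t)=\frac1n\sum_{j\text{ active}}\gamma(p_j)\,\chi_{r_j}(\theta_j+tr_j).$$
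For large $t$, the first choice gives the fraction of wrong signs. The second gives $\langle\mathbf w^t,\mathbf w^*\rangle=\frac1n\sum_j|g_j|-\mathcal E(t)$, and $\frac1n\sum_j|g_j|\to\sqrt{2/\pi}$ in probability. Since $\mathcal E$ is periodic, it suffices by Lemma 1 to prove that
$$\min_t\mathcal E(t)\to\rho(u)\,\mathbb E[\gamma(p)p_+]\quad\text{in probability}.$$
Fix $\varepsilon\in(0,1)$, and split the active coordinates into three classes.

*Smooth periods.* The first class consists of those with $r_j$ tame and $P^+(q_j)\le n^{1-\varepsilon}$. Their joint period is at most $\exp(2n^{1-\varepsilon}\log N)=e^{o(n)}$. Given the teacher and $t$, Hoeffding's inequality shows that their contribution to $\mathcal E(t)$ is within $\varepsilon$ of its mean, except with probability $2e^{-\varepsilon^2n/2}$. So with probability $1-o(1)$ this holds for all $t$ at once. By Lemmas 4(b) and 5, and (10) with arbitrarily small $\kappa$, the mean is
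$$\rho\big(u/(1-\varepsilon)\big)\,\mathbb E[\gamma(p)p_+]+o_{\mathbb P}(1),$$
uniformly in $t$.

*Unshared primes.* The second class consists of those for which $\ell=P^+(q_j)$ exceeds $n^{1+\varepsilon}$ and divides no other period. Let $L$ be the least common multiple of all the periods. Adding multiples of $L/\ell$ to $t$ shifts $tr_j$ by any chosen multiple of $1/\ell$, and changes no other coordinate. So at some time $t$ the whole class contributes zero.

*The rest.* The pair densities are bounded. By Lemma 4(a), the expected number of pairs of periods sharing a prime above $n^{1+\varepsilon}$ is therefore $O(n^{1-\varepsilon})$. By Lemma 5, only $o_{\mathbb P}(n)$ fractions are not tame. By (10) and Lemma 4(b), the third class thus has size at most
$$n\Big(\rho\big(u/(1+\varepsilon)\big)-\rho\big(u/(1-\varepsilon)\big)+o_{\mathbb P}(1)\Big).$$

The first class bounds $\min_t\mathcal E(t)$ from below. The time chosen for the second class bounds it from above. Letting $\varepsilon\to0$ and using the continuity of $\rho$ completes the proof. ∎
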